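# Random Feature Amplification at Low Signal-to-Noise Ratio: Near-Optimal Sample Size and Noise Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study constant-width two-layer ReLU networks trained by full-batch gradient descent on the logistic loss. The data come from four clusters with unit-norm means, covariance $\sigma^2I_d$ and noisy XOR labels. Frei, Chatterji and Bartlett proved generalization when $\sigma^2\lesssim 1/d$. We extend their theorem to every $\sigma$ below an absolute constant, for all log-concave clusters, with excess error $e^{-\Omega(1/\sigma)}$. The algorithm tolerates random label flips at a constant rate and adversarial flips at a rate of about $\min\{1,1/(\sigma\sqrt d)\}$, and we show that it can fail just above this rate. For high-dimensional Gaussian clusters we prove that $\tilde O(1+\sigma^4d)$ samples suffice, which no algorithm can improve by more than logarithmic factors. With logarithmic width we also obtain benign overfitting at this sample size. The proof follows a weak feature through many passes over the same data, using the fact that samples which have never activated a neuron remain conditionally independent.

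## 1 Introduction

The XOR cluster distribution is a basic test case for feature learning. Its positive clusters are centered at $\pm\mu_1$ and its negative clusters at $\pm\mu_2$, where $\mu_1,\mu_2\in\mathbb R^d$ are orthonormal. Frei, Chatterji and Bartlett [FCB22] showed that gradient descent on a two-layer ReLU network reaches test error $\eta+O(n^{-1/2})$ on this distribution when a small constant fraction $\eta$ of the labels is corrupted. They assume $\sigma\sqrt d\ll1$, so each cluster is much smaller than the distance between the means. Accurate classification requires only $\sigma\ll1$.

In this work we analyze the same network, loss and algorithm when $\sigma\sqrt d$ may be large. A random neuron then sees the cluster means only faintly, and we prove three results about how this faint signal is amplified.

1. For log-concave clusters, gradient descent generalizes from polynomially many samples whenever $\sigma$ is below an absolute constant (Theorem 1). This contains the main theorem of [FCB22] and sharpens its error bound.
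2. The adversarial noise rate allowed by Theorem 1 is optimal for this training procedure, up to logarithmic factors (Proposition 3).
3. For Gaussian clusters in high dimension, gradient descent generalizes once $n$ exceeds $\max\{1,\sigma^4d\}$ by a polylogarithmic factor (Theorem 2). No algorithm succeeds when $n\ll\sigma^4d$ (Proposition 4).

The third result is the hardest. Near the optimal sample size each step increases the signal by only a polylogarithmic factor, so many steps are needed. All of them reuse the same data, and the error in a uniform convergence bound is far larger than the signal. We avoid such bounds by using a property of the ReLU: a sample that has never activated a neuron has never entered that neuron's gradient. We show that these unused samples drive the amplification.

### 1.1 Related work

The closest work after [FCB22] is by Xu, Wang, Frei, Vardi and Hu [XWF+24], who prove benign overfitting and grokking for Gaussian clusters with random label flips. In our normalization the conditions compare as follows, with constants and logarithmic factors omitted.

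| | Clusters | Conditions | Width |
|---|---|---|---|
| [FCB22] | log-concave | $\sigma^2d\le1$ | $1$ |
| Theorem 1 | log-concave | $\sigma\le1,\ \ n\ge\sigma^3d^{3/2}+\sigma^6d^2$ | $1$ |
| [XWF+24] | Gaussian | $\sigma^4d\le n^{-1.02},\ \ \sigma^2d\ge n^2$ | $n^{0.02}$ |
| Theorem 2, generalization | Gaussian | $\sigma^4d\le n\le d,\ \ \sigma^2d\ge1$ | $1$ |
| Theorem 2, benign overfitting | Gaussian | $\sigma^4d\le n,\ \ \sigma^2d\ge n$ | $1$ |

Meng, Zou and Cao [MZC24] reach a condition of the form $n\gtrsim\sigma^4d$ for a convolutional XOR model. There the signal and noise occupy separate patches, so noise cannot hide the signal from an activation. Karhadkar et al. [KGM+24] prove benign overfitting with $d\gtrsim n$, and Tikhomirov [Tik26] obtains dimension-free separation for deep networks. Both consider data with a linear target rule.

Another line of work uses fresh samples at every step. It includes the asymptotic analyses of the XOR mixture in [RGKZ21, BGJ22] and Glasgow's $\tilde O(d)$ bound for noiseless Boolean XOR with both layers trained [Gla24]. See also [TTM24] for quadratic activations and [BI26] for a zero-margin variant.

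We borrow several ideas. One-step amplification, and the separate control of a neuron's two signal coordinates, come from [FCB22]. That a sample's own gradient term can freeze its activation is used in [KCCG23, XWF+24] for nearly orthogonal data. The reflection argument giving opposite growth rates for the two coordinates appears in [Gla24]. Lemma 11 is an instance of the principle of deferred decisions; we have not seen it applied to this problem.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms. The constant $c>0$ and the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute.

A sample is generated as follows. Draw a center $\nu$ uniformly from $\{\pm\mu_1,\pm\mu_2\}$, and an independent log-concave vector $z$ with mean zero and covariance $\sigma^2I_d$. Put $x=\nu+z$. The clean label $\tilde y(\nu)$ is $+1$ for $\nu=\pm\mu_1$ and $-1$ for $\nu=\pm\mu_2$. The observed label $y$ is the clean label flipped with probability $\eta(x)$, where the function $\eta(\cdot)$ is arbitrary. Call this law $\mathsf P$ and let $\eta=\mathbb E\,\eta(x)$.

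To separate random from adversarial noise, fix any constant $\eta_0\ge0$ and put
$$\eta_1=\mathbb E|\eta(x)-\eta_0|.$$
Let $\mathsf P_0$, with expectation $\mathbb E_0$, be the law in which $\eta(x)\equiv\eta_0$. Its total variation distance from $\mathsf P$ is $\eta_1$.

The network has even width $m$ and is given by
$$f(x;W)=\frac1{\sqrt m}\sum_{j=1}^m\varsigma_j\,\phi(\langle w_j,x\rangle),\qquad\phi(r)=\max\{r,0\},$$
where half of the fixed signs $\varsigma_j$ are $+1$ and half are $-1$. The entries of $W^{(0)}$ are i.i.d. $\mathsf N(0,\omega^2)$. Given $n$ i.i.d. samples, we run gradient descent with step size $\alpha$ on $\frac1n\sum_i\ell(y_if(x_i;W))$, where $\ell(r)=\log(1+e^{-r})$. The value $\phi'(0)\in[0,1]$ is arbitrary.

Put $\kappa=\sigma\sqrt d$ and $\bar\kappa=\max\{1,\kappa\}$, and let $\delta\in(0,1/2)$. Our first set of assumptions involves a large absolute constant $C$.

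- **(A1)** $d\ge C\max\{\log^2(n/\delta),\log(m/\delta)\}$.
- **(A2)** $\sigma\le1/C$.
- **(A3)** $n\ge C\max\{\bar\kappa^3,\sigma^2\bar\kappa^4\}\log(m/\delta)$.
- **(A4)** $\eta_0\le1/C$ and $\eta_1(1+\sigma\log(1/\eta_1))\le2/(C\bar\kappa)$.
- **(A5)** $m\ge C\log(1/\delta)$.
- **(A6)** $0<\omega^2\le1/(C^4\bar\kappa^2md)$.
- **(A7)** $1/(2\sqrt C)\le\alpha\le1/\sqrt C$.

In the second set, $C$ may depend on $\delta$, and $L=\log(mn)$.

- **(B1)** $z$ is Gaussian and $\kappa\ge L$.
- **(B2)** $L^{40}\max\{1,\sigma^4d\}\le n\le d/L^{40}$.
- **(B3)** $\eta_0\le1/C$ and $\eta_1\le n^{-1/2}$.
- **(B4)** $m\ge C$.
- **(B5)** $0<\alpha\le(md)^{-12}$ and $\omega=\alpha\sigma L^2/(2\sqrt{mn})$.

We have not optimized the exponents. If (B2)–(B4) hold and $\kappa<L$, then (A1)–(A5) hold, so that case is covered by the first set. Throughout, $o(1)$ denotes a quantity that tends to zero as $C\to\infty$, uniformly in the other parameters. Under (B1)–(B5), $\delta$ is held fixed in this limit.

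## 3 Main results

Our first theorem removes the dimension from the condition on $\sigma$.

**Theorem 1.** *For all sufficiently large $C$, assume (A1)–(A7) and let $T=1+\lfloor1/(4\alpha)\rfloor$. With probability at least $1-\delta$:*

1. *The test error satisfies*
$$\mathsf P\big(y\ne\operatorname{sgn}f(x;W^{(T)})\big)\le\eta+2e^{-c/\sigma}.$$
2. *If also $\sigma\bar\kappa\log(n/\delta)\le1/C$, the network assigns every training point its clean label.*

The assumptions of [FCB22] are (A1), (A5) and (A7), together with $\kappa\le1/C$, $n\ge C\log(m/\delta)$, $\eta\le1/C$ and $0<\omega^2\le1/(C^4md)$. They imply all hypotheses of both parts, with $\eta_0=0$ and $\bar\kappa=1$. In that case our excess error is at most $2(\delta/n)^{cC^{3/2}}$, compared with $C\sqrt{\log(1/\delta)/n}$ in [FCB22].

Our second theorem reduces the sample size to nearly the information-theoretic limit.

**Theorem 2.** *Fix $\delta\in(0,1/2)$. There is $c_\delta>0$ such that the following holds for all sufficiently large $C$. Assume (B1)–(B5) and let $T=\lceil L^2\rceil$. With probability at least $1-\delta$:*

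1. *The test error satisfies*
$$\mathsf P\big(y\ne\operatorname{sgn}f(x;W^{(T)})\big)\le\eta+2\exp\Big(-c_\delta\min\Big\{\frac1{\sigma^2},\frac n{\sigma^4d}\Big\}\Big).$$
2. *If also $\sigma^2d\ge nL^4$ and $m\ge C\log n$, the network fits every training label, including the flipped ones.*

For example, take $\sigma=d^{-1/10}$, which lies outside the ranges of [FCB22] and [XWF+24]. Theorem 2 gives benign overfitting with $\tilde O(d^{3/5})$ samples.

The next proposition shows that the factor $1/\bar\kappa$ in (A4) is needed. In particular, tolerating a constant rate of adversarial noise in this setting forces the variance assumption of [FCB22], up to a logarithmic factor.

**Proposition 3.** *For all sufficiently large $C$, assume (A1)–(A3), (A5)–(A7) and $\sigma\log m\le1/C$. If*
$$C\sqrt{\log(m/\delta)}/\kappa\le\eta\le1/C,$$
*then there is a noise function of rate $\eta$ for which, with probability at least $1-\delta$, the network of Theorem 1 has test error at least $1/5$.*

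A standard second-moment argument shows that the sample size in Theorem 2 is optimal up to logarithmic factors.

**Proposition 4.** *Let the clusters be Gaussian and $\eta=0$. If $n+1\le\sigma^4\lfloor d/2\rfloor/50$, then every learning algorithm has expected test error at least $0.4$ for some orthonormal pair $\mu_1,\mu_2$.*

## 4 Proofs

This section states the lemmas and explains their roles. Appendix A proves them and deduces the theorems. Appendix B proves the propositions.

Rescale each neuron as $u_{j,t}=2\sqrt m\,w_j^{(t)}/\alpha$, and drop $j$ when a single neuron is being discussed. Then $u_0\sim\mathsf N(0,\rho^2I_d/d)$ with $\rho=2\omega\sqrt{md}/\alpha$, and
$$u_{t+1}=u_t+\frac{\varsigma}n\sum_i\gamma_{it}\,y_i\,\phi'(\langle u_t,x_i\rangle)\,x_i,\qquad f(x;W^{(t)})=\frac\alpha{2m}\sum_j\varsigma_j\phi(\langle u_{j,t},x\rangle).\tag{1}$$
Here $\gamma_{it}=-2\ell'(y_if(x_i;W^{(t)}))\in(0,2)$ satisfies $|\gamma_{it}-1|\le|f(x_i;W^{(t)})|/2$.

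Let $X$ and $Z$ be the matrices with rows $x_i$ and $z_i$, and let $I_\nu$ index the samples with center $\nu$. Sample $i$ is *active* at time $t$ if $\langle u_t,x_i\rangle>0$, and *inactive* if $\langle u_t,x_i\rangle<0$. Put $\varepsilon=\kappa/\sqrt n$.

### 4.1 Random Initialization and the First Gradient

The first step is governed by $G(u)=\frac1n\sum_iy_i\phi'(\langle u,x_i\rangle)x_i$. Its mean under $\mathsf P_0$ is $G_0(u)=\mathbb E_0[y\phi'(\langle u,x\rangle)x]$.

**Lemma 5.** *Let $\sigma\le1$ and $\eta_0\le1/4$. Fix $u\ne0$, and put $h_\nu=\min\{1,|\langle u,\nu\rangle|/(\sigma\|u\|)\}$ and $h=\max_\nu h_\nu$.*

*(a) $\|G_0(u)\|\lesssim h$. If $\langle u,\nu\rangle\ge0$, then $\tilde y(\nu)\langle G_0(u),\nu\rangle\ge ch_\nu-O(\sigma h)$.*

*(b) $\|\mathbb EG(u)-G_0(u)\|\lesssim\eta_1(1+\sigma\log(1/\eta_1))$.*

*(c) Let $1\le r\le n$. With probability $1-O(e^{-r})$, the vector $G(u)-\mathbb EG(u)$ has norm $O(\bar\kappa\sqrt{r/n})$, and its components along $\mu_1,\mu_2$ are $O(\sqrt{r/n})$.*

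A typical neuron has $h\asymp1/\bar\kappa$. When $n\lesssim\kappa^2$, the sampling fluctuation is at least as large as this signal, and we use the fluctuation as the starting signal instead. Put $\Delta=1/\kappa+1/\sqrt n$. Call a neuron a *seed for $\nu$* if $\varsigma=\tilde y(\nu)$ and the vector $u=u_0+\varsigma G(u_0)$ satisfies
$$\langle u,\nu\rangle\ge\Delta/L,\qquad\max_k|\langle u,\mu_k\rangle|\le L\Delta.$$

**Lemma 6.** *There is $p=p(\delta)>0$ such that, under (B1)–(B5), with probability at least $1-\delta/2$ every center has at least $pm$ seeds.*

### 4.2 Sufficient Conditions for a Margin at the Cluster Centers

We next give two deterministic conditions. They require no bound on individual noise vectors.

**Condition 7 (Regularity).** Let $0<\theta\le10^{-3}$, $\beta\ge0$ and $1\le T_0\le T/2$, and put $\zeta=\theta^2/(T_0(3+2\log T))$. The run is *regular* if:

1. $\big||I_\nu|/n-1/4\big|\le\theta$ for every $\nu$, and at most $\theta n$ labels are flipped;
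2. $\|ZX^\top/n-\beta I\|\le\zeta$, and for all $j,k$ we have $\|Z\mu_k\|\le\zeta\sqrt n$, $\|Zu_{j,0}\|\le\zeta\sqrt n$ and $|\langle u_{j,0},\mu_k\rangle|\le1$;
3. $\frac1n\sum_i|\gamma_{it}-1|\le0.08$ for all $t<T$.

**Condition 8 (Capture).** A neuron with $\varsigma=\tilde y(\nu)$ *captures* $\nu$ if, at some time $t_0\in[1,T_0]$:

1. $\langle u_{t_0},\nu\rangle\ge0$;
2. all but at most $2\theta n$ samples in $I_\nu$ are active;
3. at least $0.12n$ samples in $I_{-\nu}$ are inactive and, if $\beta>0$, have been inactive at all earlier times.

Unlike the alignment condition of [FCB22], capture allows about half of the opposite cluster to stay active forever. This does happen when the network memorizes its training set.

**Lemma 9.** *On a regular run, every neuron that captures $\nu$ has $\langle u_T,\nu\rangle\ge T/80$. Suppose that each center is captured by at least $pm$ neurons, that $\theta\le p/5000$, and that $T\ge4000/p$. Then $\operatorname{sgn}f(\nu+z;W^{(T)})=\tilde y(\nu)$ for every center $\nu$ and every $z$ satisfying*
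$$N(z):=\frac1{mT}\sum_j|\langle u_{j,T},z\rangle|<\frac p{100}.$$

### 4.3 Gradient Descent Captures Every Cluster

Under the first set of assumptions, one step is enough.

**Lemma 10.** *Under (A1)–(A7), the following holds with probability at least $1-\delta/2$. The run is regular with $(\theta,\beta,T_0)=(10^{-5},0,1)$, each center is captured by at least $m/20$ neurons, and $\|u_{j,T}\|\le2T$ for all $j$.*

For the rest of this section assume (B1)–(B5). Then $\rho=\varepsilon L^2$. Put $s=\sigma\varepsilon$, $\beta=\varepsilon^2$ and $\lambda=1/(\sigma\rho)$. Assumption (B2) gives
$$\sigma,\ s,\ \sigma/\varepsilon\le L^{-20},\qquad\beta\ge sL^{20},\qquad\lambda=\frac1{sL^2}\ge L^{18}.\tag{2}$$
In one step, a sample moves its own preactivation by about $\beta$, the noise in the other samples moves it by about $s$, and the signal is multiplied by about $\lambda$.

We describe a neuron with $\varsigma=1$. For $\varsigma=-1$, negate the labels and exchange $\mu_1$ with $\mu_2$. We compare (1) with a *sticky process* that starts from the same $u_0$. In Lemmas 11–14 and their proofs, $u_t$ denotes this process and $u_t^{\rm GD}$ denotes (1). Let $\tau_i$ be the first time at which $\langle u_t,x_i\rangle>0$, and set
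$$u_{t+1}=u_t+\frac1n\sum_iq_{it}x_i,\qquad q_{it}=\begin{cases}\mathbf 1(\tau_i\le t),&y_i=1,\\-\mathbf 1(\tau_i=t),&y_i=-1.\end{cases}\tag{3}$$
Thus a positive sample stays on after its first activation, and a negative sample is used once. The samples not used before time $t$ are those in
$$K_t=\{x:\langle u_k,x\rangle\le0\text{ for all }k<t\}.$$
Below, $\mathbb E_0$ integrates over a new sample with the trajectory held fixed.

**Lemma 11.** *Let $\psi(\nu,x,y)$ have sub-Gaussian norm at most $b$ under both $\mathsf P$ and $\mathsf P_0$. With probability at least $1-e^{-5L}$, for all $t\le T+1$,*
$$\Big|\frac1n\sum_l\psi(\nu_l,x_l,y_l)\mathbf 1(x_l\in K_t)-\mathbb E_0[\psi\mathbf 1_{K_t}]\Big|\lesssim\frac{bL^3}{\sqrt n}.$$
*The same holds conditionally on any one sample, which is then omitted from the sum and on which $\psi$ may depend.*

The dimension does not appear in this bound, although $K_t$ depends on the data.

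Write $u_t=a_t\mu_1+b_t\mu_2+v_t$ and $x=\xi_1\mu_1+\xi_2\mu_2+x^\perp$, where $v_t$ and $x^\perp$ are orthogonal to both means. Put $M_t=\max\{|a_t|,|b_t|\}$ and $\beta_i=\|x_i^\perp\|^2/n$. The next three lemmas hold for all neurons simultaneously, on an event of probability $1-o(1)$. The first justifies the sticky process.

**Lemma 12.** *For all $i$ and all $t\le T$,*
$$\langle v_t,x_i^\perp\rangle=\beta_i\sum_{k<t}q_{ik}+O(L^5s).\tag{4}$$
*If $M_k\le\beta/L$ for all $k<t$, then gradient descent and the sticky process have the same preactivation signs at all times $k<t$, none of these preactivations is zero, and $\sqrt d\,\|u_t^{\rm GD}-u_t\|\le(md)^{-9}$.*

The second measures how the unused samples respond to the signal. For $h=(h_0,\dots,h_t)$ define
$$\Gamma_t(h)=\mathbb P_{x^\perp}\big(h_k+\langle v_k,x^\perp\rangle>0\text{ for some }k\le t\big),$$
and let $\partial\Gamma_t$ be its derivative in $h_t$.

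**Lemma 13.** *Let $t\le L$. The function $\Gamma_t$ is nondecreasing and $\lambda$-Lipschitz in each coordinate, and $\Gamma_t(0)\le1/2+O(1/L)$. If $t\ge1$ and $M_k\le s/L^3$ for all $k<t$, then*
$$g_t:=\partial\Gamma_t(0)\asymp\lambda,\qquad|\partial\Gamma_t(h)-g_t|\lesssim\lambda L\|h\|_\infty/s.$$

To leading order, each step then multiplies $a_t$ and $b_t$ by factors of equal size and opposite sign. Hence $b_t$ cannot outgrow $a_t$ before the signal becomes macroscopic.

**Lemma 14.** *Fix $\theta>0$ and suppose that at most $\theta n$ labels are flipped. Under gradient descent, every seed for $\nu$ captures $\nu$, with $T_0=L$.*

## 5 Discussion

Random feature amplification does not require small clusters. One step suffices under (A3), and repeated steps on the same data reach the optimal sample size for Gaussian clusters, up to logarithmic factors. Large clusters do reduce the tolerance to adversarial labels, because a small bias in the first gradient can send all neurons of one sign to the same cluster.

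Theorem 2 has several limitations. Its constants, including the tolerated random noise rate, depend on $\delta$. It prescribes the ratio $\omega/\alpha$, and its step size is so small that the network outputs stay near zero. Its upper bound on $n$ is needed for a sample's own gradient term to dominate the others. The sample-size ranges of our two theorems overlap when $\sigma\le d^{-1/6}/L^{15}$. For larger $\sigma$, we do not analyze training on all $n$ samples when $n$ lies between roughly $d$ and $\sigma^6d^2$. Closing this range, and extending Theorem 2 to log-concave clusters, are open problems.

## Appendix A. Omitted Proofs from Section 4

Besides scalar concentration inequalities and the Berry–Esseen theorem, we use the following facts.

- **(F1)** Marginals of a log-concave law are log-concave. In dimension one or two, an isotropic log-concave density is at least $c$ on the ball of radius $1/9$ and is $O(e^{-c\|x\|})$ everywhere. Every halfspace containing the mean has mass at least $1/e$ [LV07, KLT09].
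- **(F2)** If $n\le e^{\sqrt d}$, then with probability at least $1-2e^{-c\sqrt d}$ we have $\|Z\|\lesssim\sigma(\sqrt n+\sqrt d)$ and $\max_i\|z_i\|\lesssim\kappa$ [ALPT10, Lemma 3.1 and Corollary 3.8].
- **(F3)** Let $V_1,\dots,V_n$ be independent centered vectors in a Hilbert space whose norms have sub-exponential norm at most $b$. For $1\le r\le n$, we have $\|\frac1n\sum_iV_i\|\lesssim b\sqrt{r/n}$ with probability at least $1-2e^{-r}$ [PS86].
- **(F4)** For $n\le k$, all singular values of an $n\times k$ standard Gaussian matrix lie within $2\sqrt n$ of $\sqrt k$ with probability at least $1-2e^{-n/2}$ [DS01].

### A.1 Random Initialization and the First Gradient

**Proof of Lemma 5.** (a) The vector $z$ is independent of $\nu$, and $\mathbb E\tilde y=0$ and $\mathbb E[\tilde y\nu]=0$. Hence $\mathbb E[\tilde y\phi'(\langle u,z\rangle)x]=0$, and
$$G_0(u)=(1-2\eta_0)\,\mathbb E\big[\tilde y\,\big(\phi'(\langle u,x\rangle)-\phi'(\langle u,z\rangle)\big)(\nu+z)\big].$$
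Split the last factor into its two summands. The first gives a vector in the span of the means. Its component along a center $\nu$ with $\langle u,\nu\rangle\ge0$ is
$$\tfrac14(1-2\eta_0)\,\tilde y(\nu)\,\mathbb P\big(|\langle u,z\rangle|<\langle u,\nu\rangle\big),$$
and this probability is of order $h_\nu$ by (F1).

For the second summand, the difference of derivatives vanishes unless $|\langle u,z\rangle|\le\max_k|\langle u,\mu_k\rangle|$. For any unit vector $v$, the two-dimensional density bound in (F1) shows that the integral of $|\langle v,z\rangle|$ over this slab is $O(\sigma h)$.

(b) For a unit vector $v$, the component in question is at most $2\mathbb E[|\eta(x)-\eta_0|(1+|\langle v,z\rangle|)]$. Truncate $|\langle v,z\rangle|$ at a large multiple of $\sigma\log(e/\eta_1)$ and use its exponential tail.

(c) By (F1) and Minkowski's inequality, $\|x\|$ has sub-exponential norm $O(\bar\kappa)$ and $\langle x,\mu_k\rangle$ has sub-exponential norm $O(1)$. Apply (F3). ∎

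For a center $\nu$, let $\nu'$ be an orthogonal center and define
$$J_\nu=\Big\{j:\ \varsigma_j=\tilde y(\nu),\ \ 1\le\tfrac{\sqrt d}\rho\langle u_{j,0},\nu\rangle\le2,\ \ \tfrac{\sqrt d}\rho|\langle u_{j,0},\nu'\rangle|\le2\Big\}.$$
A neuron of the correct sign belongs to $J_\nu$ with probability greater than $1/8$. So under either set of assumptions, with probability at least $1-\delta/10$, all $|J_\nu|\ge m/20$ and all $\|u_{j,0}\|\in[0.9\rho,1.1\rho]$. On this event, since $\sigma=o(1)$, Lemma 5(a) gives
$$\varsigma_j\langle G_0(u_{j,0}),\nu\rangle\gtrsim1/\bar\kappa,\qquad\|G_0(u_{j,0})\|\lesssim1/\bar\kappa\qquad(j\in J_\nu).\tag{5}$$

Under (B1)–(B5) we also use the following bounds, where $X^\perp$ has rows $x_i^\perp$. By (F4), Gaussian tail bounds and a union bound, they hold for all samples and neurons with probability $1-o(1)$:
$$\begin{gathered}\|X^\perp X^{\perp\top}/n-\beta I\|\lesssim s,\qquad\|ZZ^\top/n-\beta I\|\lesssim s,\qquad|I_\nu|/n=\tfrac14+o(1),\\ |\langle z_i,\mu_k\rangle|\lesssim\sigma\sqrt L,\qquad\|Zv\|\le2\sigma\sqrt n\,\|v\|\quad\text{for }v\in\{\mu_1,\mu_2,u_0,v_0\},\\ \|v_0\|\in[0.9\rho,1.1\rho],\qquad M_0\lesssim\rho\sqrt{L/d},\qquad|\langle v_0,x_i^\perp\rangle|\lesssim\sigma\rho\sqrt L.\end{gathered}\tag{6}$$
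In particular, $\beta_i=(1+o(1))\beta$, $\|x_i\|^2\le2\kappa^2\le d$, $M_0=o(n^{-1/2})$ and $\lambda M_0\lesssim\sqrt L/\kappa=o(1)$.

**Proof of Lemma 6.** By (6) and Lemma 5 with $r=5L$, with probability $1-o(1)$ every neuron has $|\langle u_0+\varsigma G(u_0),\mu_k\rangle|\lesssim\sqrt L\,\Delta$. This gives the upper bound required of a seed. For the lower bound, fix $\nu$ and let $K$ be a large constant depending only on $\delta$.

*Case 1: $n\ge K\kappa^2$.* Condition on the initialization and take $j\in J_\nu$. By (5), Lemma 5(b) and (B3), the variable $\varsigma_j\langle G(u_{j,0}),\nu\rangle$ has mean at least $c/\kappa$. Its variance is at most $1/n$, so it falls below $c/(2\kappa)$ with probability $O(1/K)$. By Markov's inequality, with probability $1-O(1/K)$ this happens for at most half of $J_\nu$. The other neurons in $J_\nu$ are seeds, because $\Delta\le2/\kappa$.

*Case 2: $n<K\kappa^2$.* Put $r_i=\tilde y(\nu)y_i\langle x_i,\nu\rangle$. For a neuron of sign $\tilde y(\nu)$, almost surely
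$$2n\,\varsigma\langle G(u_0),\nu\rangle=S+U,\qquad S=\sum_ir_i,\qquad U=\sum_ir_i\operatorname{sgn}\langle u_0,x_i\rangle.$$
We have $\mathbb E_0r_i=0$, so the argument for Lemma 5(b) gives $|\mathbb ES|\lesssim\sqrt n$. By Chebyshev's inequality, $|S|\le R\sqrt n$ with probability at least $1-\delta/50$, for some $R=R(\delta)$. Fix data satisfying this bound and the bounds on the data in (6).

Since $XX^\top\succeq X^\perp X^{\perp\top}\succeq\frac12\kappa^2I$, the Gaussian vector $Xu_0$ has the law of $Y+Y'$, where $Y\sim\mathsf N(0,\frac12\sigma^2\rho^2I_n)$ and $Y'$ is an independent centered Gaussian vector with $\mathbb EY_i'^2\le2\sigma^2\rho^2$. With probability at least $1/2$, at most $0.04n$ coordinates of $Y'$ exceed $10\sigma\rho$ in absolute value.

Condition on such a $Y'$. All $|r_i|\le2$, and at least $0.4n$ of them exceed $1/2$. So $U$ is a sum of independent bounded terms with total variance at least $cn$. Among Gaussian variables of a given variance, the centered one is least likely to leave a symmetric interval. The Berry–Esseen theorem therefore gives
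$$\mathbb P\big(|U|\ge(R+2)\sqrt n\mid\text{data}\big)\ge2p'$$
for some $p'=p'(\delta)>0$.

The variable $U$ is odd in $u_0$, so $U\ge(R+2)\sqrt n$ with conditional probability at least $p'$. In that event,
$$\langle u_0+\varsigma G(u_0),\nu\rangle\ge n^{-1/2}-M_0\ge\Delta/L.$$
Given the data, the neurons are independent. By (B4), at least $p'm/4$ of them succeed with probability $1-o(1)$.

A union bound over the centers proves the lemma with $p=\min\{1/40,p'/4\}$. ∎

### A.2 Sufficient Conditions for a Margin

**Proof of Lemma 9.** Fix a neuron. In this proof put $q_{it}=\varsigma\gamma_{it}y_i\phi'(\langle u_t,x_i\rangle)\in[-2,2]$, $E=ZX^\top/n-\beta I$, and
$$e_{it}=\langle u_t,z_i\rangle-\beta\sum_{k<t}q_{ik}=\langle u_0,z_i\rangle+\sum_{k<t}(Eq_k)_i.$$
Then
$$\max_{1\le t\le T}\frac{|e_{it}|}t\le|\langle u_0,z_i\rangle|+\sum_{k<T}\frac{|(Eq_k)_i|}{k+1}.$$
The root mean square of the right side over $i$ is at most $\zeta(3+2\log T)=\theta^2/T_0$. So all but at most $\theta n$ samples are *typical*, meaning that $|e_{it}|\le\theta t/T_0$ for all $1\le t\le T$. Also, for every center $\nu$,
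$$\Big|\langle u_{t+1}-u_t,\nu\rangle-\frac1n\sum_{i\in I_\nu}q_{it}+\frac1n\sum_{i\in I_{-\nu}}q_{it}\Big|\le2\zeta.\tag{7}$$

*Growth after capture.* Suppose the neuron captures $\nu$ at time $t_0$. Let $S$ be the set of typical samples among those in part 3 of Condition 8. We claim that at each time $t\in[t_0,T)$, all but at most $2\theta n$ samples of $I_\nu$ are active and all samples of $S$ are inactive. This holds at $t_0$.

Suppose it holds at time $t$. In (7), replacing each $\gamma_{it}$ by $1$ costs at most $0.08$, and then correcting the flipped labels costs at most $2\theta$. Hence
$$\langle u_{t+1}-u_t,\nu\rangle\ge(\tfrac14-3\theta)-(\tfrac14+2\theta-0.12)-0.08-2\theta-2\zeta\ge\tfrac1{40}.$$
So if the claim holds at all times from $t_0$ to $t-1$, then
$$\langle u_t,\nu\rangle\ge(t-t_0)/40>2\theta(t-t_0)\ge\theta t/T_0.$$
The term $\beta\sum_{k<t}q_{ik}$ is nonnegative for clean $i\in I_\nu$ and zero for $i\in S$. Thus the typical clean samples of $I_\nu$ are active at time $t$, and the samples of $S$ are inactive. The claim follows by induction, and $\langle u_T,\nu\rangle\ge T/80$.

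*Centers of the other class.* Take any neuron and any center $\nu$ with $\tilde y(\nu)=-\varsigma$. Clean samples in $I_{\pm\nu}$ have $q_{ik}\le0$. If $t\ge1$ and $\langle u_t,\nu\rangle>\theta t$, then every typical clean sample in $I_{-\nu}$ is inactive. In that case (7) bounds the increment of $\langle u_t,\nu\rangle$ by $4\theta+2\zeta\le6\theta$. In every case the increment is at most $3$. Induction gives $\langle u_t,\nu\rangle\le6\theta t+4$.

*The margin.* Let $F(x)=\frac1{mT}\sum_j\varsigma_j\phi(\langle u_{j,T},x\rangle)$, which is a positive multiple of $f(x;W^{(T)})$. The two estimates give
$$\tilde y(\nu)F(\nu)\ge p/80-6\theta-4/T\ge p/100.$$
Finally, $|F(\nu+z)-F(\nu)|\le N(z)$. ∎

### A.3 Gradient Descent Captures Every Cluster

**Proof of Lemma 10.** We intersect the event giving (5), the event in (F2), Hoeffding bounds for the cluster sizes and the number of flips, and Lemma 5(c) for every neuron with $r\asymp\log(m/\delta)$. The intersection has probability at least $1-\delta/2$.

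*Regularity.* Part 1 holds because $\eta\le3/C$. We have $\rho\le4C^{-3/2}/\bar\kappa$ and $\|Z\|/\sqrt n\lesssim\sigma+\varepsilon\lesssim C^{-1/2}$. The matrix of centers has squared norm at most $(1/2+2\theta)n$, so $R:=\|X\|/\sqrt n$ satisfies $R^2\le0.51$. Since $\zeta\asymp1/\log C$, part 2 follows.

By (1), $\|u_{j,t}\|\le1.1\rho+2Rt$, which gives $\|u_{j,T}\|\le2T$. For $t\le1/(4\alpha)$, the root mean square of $f(x_i;W^{(t)})$ over $i$ is at most $\frac\alpha2R(1.1\rho+2Rt)\le0.13$. This proves part 3. At $t=0$, the same estimate gives
$$\|u_1-\varsigma G(u_0)\|\lesssim\rho.$$

*Capture.* Suppose that a neuron of sign $\tilde y(\nu)$ satisfies, for some $D\ge1/\bar\kappa$,
$$\varsigma\langle\mathbb EG(u_0),\nu\rangle\gtrsim D,\qquad\|\mathbb EG(u_0)\|\lesssim D,\tag{8}$$
where the expectations are over the data. By Lemma 5(c) and (A3), $\langle u_1,\nu\rangle\gtrsim D$ and
$$\frac{\|Zu_1\|}{\sqrt n}\lesssim(\sigma+\varepsilon)\Big(D+\bar\kappa\sqrt{r/n}\Big)\le D\Big(\sigma+\varepsilon+\sigma\bar\kappa^2\sqrt{r/n}+\bar\kappa^3\sqrt r/n\Big)=o(D).$$
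Thus $|\langle u_1,z_i\rangle|<\langle u_1,\nu\rangle$ for all but at most $\theta n$ samples, and the neuron captures $\nu$ at time $1$. By (5), Lemma 5(b) and (A4), every $j\in J_\nu$ satisfies (8) with $D=1/\bar\kappa$. ∎

**Proof of Lemma 11.** Let $\mathcal F_t$ be generated by $u_0$ and by the indices and values of the samples with $\tau_l<t$. By (3), $u_0,\dots,u_t$ are $\mathcal F_t$-measurable. Replacing the remaining samples by any samples whose inputs lie in $K_t$ changes neither these vectors nor the revealed data. Hence, given $\mathcal F_t$, the $N_t$ remaining samples are i.i.d. with law $\mathsf P(\cdot\mid K_t)$.

In particular, $N_{t+1}$ is conditionally binomial with $N_t$ trials and success probability $\pi_t=\mathsf P(K_{t+1})/\mathsf P(K_t)$. (If $\mathsf P(K_t)=0$, then $N_t=0$ almost surely and there is nothing to prove at later times.) By Hoeffding's inequality, with probability at least $1-e^{-6L}$ we have $|N_{t+1}-\pi_tN_t|\lesssim\sqrt{nL}$ for all $t\le T$. Since $\pi_t\le1$, induction gives
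$$|N_t/n-\mathsf P(K_t)|\lesssim t\sqrt{L/n}.$$

Clip $\psi$ at a large multiple $B$ of $b\sqrt L$. With probability at least $1-e^{-6L}$ no sample is affected, and the expectations change by $O(b/n)$. A second conditional application of Hoeffding's inequality shows that the normalized sum in the lemma equals
$$\frac{N_t}n\,\mathbb E[\psi\mid K_t]+O\big(B\sqrt{L/n}\big)=\mathbb E[\psi\mathbf 1_{K_t}]+O\big(BT\sqrt{L/n}\big),$$
again with probability at least $1-e^{-6L}$. Passing from $\mathsf P$ to $\mathsf P_0$ costs at most $2B\eta_1\le2B/\sqrt n$.

For the last assertion, put the chosen sample in $\mathcal F_0$ and repeat the argument for the other $n-1$ samples. The change of normalization costs $O(B/n)$. ∎

The coefficient $q_{lt}$ in (3) is the value at sample $l$ of the function
$$q_t(x,y)=y\,\mathbf 1(x\notin K_{t+1})+\mathbf 1(y=-1)\,\mathbf 1(x\notin K_t).\tag{9}$$
So Lemma 11, applied to $\psi\,\mathbf 1(y=\pm1)$, also controls $\frac1n\sum_lq_{lt}\psi(\nu_l,x_l,y_l)$. For each neuron we use it with $\psi$ equal to $1$, a cluster indicator, $\xi_1$, $\xi_2$, or $\langle x^\perp,x_i^\perp\rangle$. These $O(mn)$ applications hold simultaneously with probability $1-o(1)$. We assume them, together with (6), from now on.

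Put $V_t=v_{t+1}-v_t$. By (6), $\|V_t\|\le2\varepsilon$ and $|\langle V_t,v_0\rangle|\le2\sigma\|v_0\|$. Consequently,
$$\|v_t\|\ge\rho/2\quad(t\le T),\qquad\|v_t-v_0\|\le2\rho/L\quad(t\le L).\tag{10}$$

**Proof of Lemma 12.** Fix $i$, and put $w=x_i^\perp$ and $H=\max_{t\le T}|\langle v_t,w\rangle|$. Given $\xi$, the event $x\in K_t$ says that $x^\perp$ lies in a polyhedron $K$ with normals $v_k$, $k<t$. Differentiating the Gaussian density, and then bounding the mass that crosses each face, gives
$$\big|\mathbb E[\mathbf 1_K\langle x^\perp,w\rangle]\big|=\sigma^2\Big|\frac d{dr}\mathbb P(x^\perp+rw\in K)\Big|_{r=0}\le\sigma\sum_{k<t}\frac{|\langle v_k,w\rangle|}{\|v_k\|}\lesssim\frac{\sigma T}\rho H\asymp\frac\sigma\varepsilon H.$$
Under $\mathsf P_0$, $x^\perp$ is independent of $(\xi,y)$. So (9) and Lemma 11, with $b\asymp\sigma\kappa$, give
$$\Big|\frac1n\sum_{l\ne i}q_{lt}\langle x_l^\perp,w\rangle\Big|\lesssim L^3s+\frac\sigma\varepsilon H.$$
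Sum over time and use $|\langle v_0,w\rangle|\lesssim L^{5/2}s$ to get
$$\Big|\langle v_t,w\rangle-\beta_i\sum_{k<t}q_{ik}\Big|\lesssim L^5s+L^2\frac\sigma\varepsilon H.$$
Since $L^2\sigma/\varepsilon=o(1)$, this implies $H\lesssim\beta L^2$. Substituting this bound and using $\beta\sigma/\varepsilon=s$ proves (4).

Next we bound the preactivations away from zero. If $\tau_i<k$ and $M_k\le\beta/L$, then (2) and (4) give $y_i\langle u_k,x_i\rangle\ge\beta/4$.

If instead $\tau_i\ge k$, then $u_k$ equals the vector obtained by running (3) without sample $i$, and that vector is independent of $x_i$. Therefore
$$\mathbb P\big(\tau_i\ge k,\ |\langle u_k,x_i\rangle|\le e^{-7L}\sigma\|u_k\|\big)\le e^{-7L}.$$
A union bound excludes these events for all samples, all neurons and all $k\le T$. Now $s=\kappa^2/\sqrt{nd}\ge1/d$. It follows that whenever $M_k\le\beta/L$, every sample satisfies
$$|\langle u_k,x_i\rangle|\ge(md)^{-8},\qquad q_{ik}=y_i\phi'(\langle u_k,x_i\rangle).\tag{11}$$

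Every gradient descent neuron has norm $O(T\sqrt d)$ up to time $T$. Hence (1) gives
$$|\gamma_{ik}-1|\lesssim\alpha Td.\tag{12}$$
If the preactivation signs agree before time $k$, then (11), (12) and (B5) give $\sqrt d\,\|u_k^{\rm GD}-u_k\|\le O(\alpha T^2d^2)\le(md)^{-9}$. For $k<t$, (11) then shows that the signs also agree at time $k$. Induction completes the proof. ∎

**Proof of Lemma 13.** Monotonicity is immediate. By (10), each $\langle v_k,x^\perp\rangle$ has density at most $\lambda$, which gives the Lipschitz bound. Consecutive vectors $v_k$ form an angle $O(\varepsilon/\rho)=O(L^{-2})$. The probability that their inner products with $x^\perp$ differ in sign is this angle divided by $\pi$. Summing gives $\Gamma_t(0)\le1/2+O(1/L)$.

Now assume that $t\ge1$ and $M_k\le s/L^3$ for all $k<t$.

*Step 1: the increments share a direction.* Let $e=\frac1n\sum_{i:\,y_i=1,\,\tau_i=0}x_i^\perp$. The law $\mathsf P_0$ is invariant under $x\mapsto-x$, so by Lemma 11 this sum has $(1/4+o(1))n$ terms. By (6), both $\|e\|^2$ and $\langle e,V_0\rangle$ equal $(1/4+o(1))\varepsilon^2$.

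By Lemma 11 and the first part of the present lemma, the fraction of samples with $1\le\tau_i<t$ is at most
$$\Gamma_{t-1}(0)-\tfrac12+O\Big(\lambda\sum_{k<t}M_k+\frac{L^3}{\sqrt n}\Big)=O(1/L).$$
For $1\le l<t$, only these samples contribute to $V_l-e$. Hence $\|V_l-e\|\lesssim\varepsilon/\sqrt L$.

Let a prime denote projection onto the orthogonal complement of $v_t$. By (6) and (10), the components of $e$ and $V_l$ along $v_t$ are $O(\sigma+\varepsilon/L)=o(\varepsilon)$. Therefore
$$\|e'\|\asymp\varepsilon,\qquad\langle e',V_l'\rangle\ge\varepsilon^2/6\quad(0\le l<t).$$
In particular, the vectors $r_k=\sum_{l=k}^{t-1}V_l'$ satisfy $\|r_k\|\gtrsim\varepsilon$ for all $k<t$.

*Step 2: a formula for the derivative.* We have $v_k=c_kv_t-r_k$, where $c_k\in[0,2]$ by (10). Let $\varphi$ be the density of $\langle v_t,x^\perp\rangle$. This variable is independent of the variables $\langle r_k,x^\perp\rangle$, so conditioning on it gives
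$$\partial\Gamma_t(h)=\varphi(h_t)\,Q(h),\qquad Q(h)=\mathbb P\big(\langle r_k,x^\perp\rangle\ge h_k-c_kh_t\text{ for all }k<t\big).$$
Here $\varphi(0)\asymp\lambda$ and $|\varphi(h_t)-\varphi(0)|\lesssim\lambda^2|h_t|$. Each $\langle r_k,x^\perp\rangle$ has density $O(1/s)$, so $|Q(h)-Q(0)|\lesssim L\|h\|_\infty/s$. These bounds give the stated estimate for $\partial\Gamma_t(h)-g_t$.

*Step 3: $Q(0)$ is bounded below.* Since $\langle e',V_0'\rangle\ge0$, the event
$$\big\{\langle e',x^\perp\rangle\ge\sigma\|e'\|,\ \ \langle V_0',x^\perp\rangle\ge0\big\}$$
has probability at least $\frac12\mathbb P(\mathsf N(0,1)\ge1)>0.07$. The probability that $\langle V_l'-e',x^\perp\rangle<-\sigma\|e'\|$ for some $1\le l<t$ is at most $Le^{-cL}$. Thus all $\langle V_l',x^\perp\rangle$ are nonnegative with probability at least $1/20$. This gives $Q(0)\ge1/20$ and $g_t\asymp\lambda$. ∎

**Proof of Lemma 14.** By symmetry we may take $\nu=\mu_1$.

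*Step 1: the recursion.* Put $h_k=a_k\xi_1+b_k\xi_2$. By (9),
$$\mathbb E_0[q_t\mid\xi,y]=y\,\Gamma_t(h)+\mathbf 1(y=-1)\,\Gamma_{t-1}(h_0,\dots,h_{t-1}).$$
The law of $(\xi,y)$ under $\mathsf P_0$ is invariant under $\xi_1\mapsto-\xi_1$, which changes $h_k$ by $-2a_k\xi_1$. Average $\mathbb E_0[q_t\xi_1]$ over this reflection, and use the Lipschitz bound in the coordinates $k<t$. With Lemma 11 this gives, for $1\le t\le L$,
$$a_{t+1}-a_t=\tfrac12\mathbb E_0\big[y\xi_1\big(\Gamma_t(h)-\Gamma_t(h^-)\big)\big]+O\Big(\lambda\sum_{k<t}M_k+\frac{L^3}{\sqrt n}\Big),\tag{13}$$
where $h^-$ is $h$ with its last coordinate replaced by $h_t-2a_t\xi_1$. The same formula holds with $(b,\xi_2)$ in place of $(a,\xi_1)$.

*Step 2: geometric growth.* Let $t_1$ be the first $t\ge1$ with $M_t>s/L^3$. We show by induction that for $1\le t\le\min\{t_1,L\}$,
$$a_t\ge\Delta/L,\qquad M_t\le(1+1/L)^tL^2a_t\le3L^2a_t,\qquad\lambda\sum_{k<t}M_k\le L^3a_t.\tag{14}$$
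For $t=1$ this follows from the definition of a seed and from $\lambda M_0\lesssim\sqrt L/\kappa$.

We record two consequences of (14). The error term in (13) is $O(L^4a_t)$. Also, if $a_t\le sL^6$, then $M_k\le sL^{-9}$ for all $k<t$, so Lemma 13 applies in full.

Let $t<t_1$. On the segment from $h^-$ to $h$, Lemma 13 gives $\partial\Gamma_t=g_t+O(\lambda\|\xi\|/L^2)$. Moreover,
$$\mathbb E_0[y\xi_1^2]=-\mathbb E_0[y\xi_2^2]=\chi,\qquad\chi:=(1-2\eta_0)/2.$$
Since $g_t\asymp\lambda\ge L^{18}$, (13) and its counterpart for $b$ yield
$$a_{t+1}=\big(1+O(L^{-2})\big)\chi g_ta_t,\qquad|b_{t+1}|\le\big(1+O(L^{-2})\big)\chi g_tM_t.$$
These imply the first two parts of (14) at time $t+1$. The third follows from $L^3a_t+3\lambda L^2a_t\le L^3a_{t+1}$. Each of these steps multiplies $a_t$ by at least $e^{10}$, while $a_1\ge e^{-L}$ and $s\le1$. Hence $t_1\le L/2$.

*Step 3: leaving the linear regime.* We find $t_0\in\{t_1,t_1+1\}$ such that
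$$a_{t_0}\ge sL^6,\qquad|b_{t_0}|\le L^8a_{t_0},\qquad M_k\le3sL^8\quad(k<t_0).\tag{15}$$
The last bound holds for $k=0$ because $M_0=o(1/\lambda)$. If $a_{t_1}\ge sL^6$, take $t_0=t_1$.

Otherwise, at $t=t_1$ we have $s/(3L^5)\le a_t<sL^6$ and $M_t\le3sL^8$. In (13), the clusters $\pm\mu_2$ contribute $O(\sigma)$. On the clusters $\pm\mu_1$, the label has conditional mean $1-2\eta_0$, and $\xi_1(\Gamma_t(h)-\Gamma_t(h^-))\ge0$ by monotonicity.

On these two clusters, the event $\{1/2\le|\xi_1|\le2,\ |\xi_2|\le2\sigma\}$ has constant probability. When it occurs, the interval between $h_t^-$ and $h_t$ contains $[-s/(10L^5),s/(10L^5)]$. On that subinterval, $\partial\Gamma_t\gtrsim\lambda$ by Lemma 13. Hence
$$a_{t+1}\ge c\lambda s/L^5-O(\sigma+sL^{10})\gtrsim L^{-7}.$$
Also $|b_{t+1}|\le M_t+2\le3$. So (15) holds with $t_0=t_1+1$.

*Step 4: capture.* By (2), (4), (6) and (15), every $i\in I_{\pm\mu_1}$ satisfies
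$$\langle u_{t_0},x_i\rangle=(\pm1+o(1))\,a_{t_0}+\beta_i\sum_{k<t_0}q_{ik}.$$
This is at least $a_{t_0}/2$ for clean $i\in I_{\mu_1}$. It is at most $-a_{t_0}/2$ for $i\in I_{-\mu_1}$ with $\tau_i\ge t_0$.

To count the latter samples, condition a new sample on $\nu=-\mu_1$. For $1\le k<t_0$ we have $a_k>0$, so $\mathbb E(h_k)_+\lesssim\sigma M_k$. Lemma 13 gives
$$\mathbb E\big[\Gamma_{t_0-1}(h)\mid\nu=-\mu_1\big]\le\tfrac12+O\big(1/L+\lambda M_0+\lambda\sigma sL^9\big)=\tfrac12+o(1).$$
By Lemma 11, there are at least $(1/8-o(1))n\ge0.12n$ such samples.

Finally, $M_k\le\beta/L$ for all $k<t_0$, and $a_{t_0}\ge L^6/d$. So Lemma 12 transfers these conclusions to gradient descent, including the inactivity of the counted samples at all earlier times. ∎

### A.4 Proofs of Theorems 1 and 2

In both proofs we use that, on the event where Lemma 9 applies, the test error is at most $\eta+\mathbb P(N(z)\ge p/100)$.

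**Proof of Theorem 1.** Apply Lemmas 9 and 10 with $p=1/20$, noting that $T\ge\sqrt C/4$. Since $\|u_{j,T}\|\le2T$, the triangle inequality and (F1) show that $N(z)$ has sub-exponential norm $O(\sigma)$. This proves part 1.

For part 2, (F1) and (F2) show that with probability at least $1-\delta/2$, all $\|z_i\|\lesssim\kappa$ and $|\langle x_l,z_i\rangle|\lesssim\sigma\bar\kappa\log(n/\delta)$ for all $l\ne i$. By (1),
$$N(z_i)\lesssim\rho\kappa+\sigma\bar\kappa\log(n/\delta)+\bar\kappa^2/n=o(1).$$
So Lemma 9 applies to every training point. ∎

**Proof of Theorem 2.** Take $p$ from Lemma 6, and set $\theta=p/5000$, $\beta=\varepsilon^2$ and $T_0=L$. Then $\zeta\asymp\theta^2/(L\log L)$. We check regularity. Part 1 holds with probability $1-o(1)$ by (B3). By (6),
$$\|ZX^\top/n-\beta I\|\lesssim s+\sigma,\qquad\|Z\mu_k\|\lesssim\sigma\sqrt n,\qquad\|Zu_{j,0}\|\lesssim sL^2\sqrt n,\qquad M_0\le1,$$
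so part 2 follows from (2). Part 3 follows from (12).

By Lemmas 6 and 14, each center is captured by at least $pm$ neurons, so Lemma 9 applies. Moreover,
$$\|u_{j,T}\|\le\|u_{j,0}\|+2T\|X\|/\sqrt n\lesssim T(1+\varepsilon).$$
Hence $N(z)$ has sub-Gaussian norm $O(\sigma+s)$, and $\mathbb P(N(z)\ge p/100)\le2\exp(-cp^2/(\sigma+s)^2)$. Since $s^2=\sigma^4d/n$, this proves part 1.

For part 2 we have $\beta\ge L^4$. Every sticky trajectory satisfies $M_t\le1+2T\le\beta/L$ for $t\le T$, so Lemma 12 applies up to time $T$. For every neuron and sample,
$$\langle u_T^{\rm GD},x_i\rangle=\beta_i\sum_{k<T}q_{ik}+O(L^2).$$
If $\varsigma=-y_i$, the sum is nonpositive. If $\varsigma=y_i$ and sample $i$ is active at initialization, the sum equals $T$. Since $m\ge C\log n$, with probability $1-o(1)$ every sample has at least $m/8$ neurons of the second kind. Therefore
$$y_i\sum_j\varsigma_j\phi(\langle u_{j,T},x_i\rangle)\ge m\beta T/16-O(mL^2)>0.$$
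The total failure probability is at most $\delta/2+o(1)\le\delta$. ∎

## Appendix B. Proofs of the Lower Bounds

**Proof of Proposition 3.** Let $A=\{x:\langle x,\mu_1\rangle>1/2\}$, so that $\mathsf P(A)=1/4+o(1)$. Take $\eta(x)=\eta\,\mathbf 1_A(x)/\mathsf P(A)$ and $\eta_0=0$. Then
$$\mathbb EG(u)=G_0(u)-\frac{2\eta}{\mathsf P(A)}\,\mathbb E\big[\mathbf 1_A\,\tilde y\,\phi'(\langle u,x\rangle)\,x\big].$$
With probability at least $1-\delta/4$, the quantity $h$ of Lemma 5 satisfies $h\lesssim\sqrt{\log(m/\delta)}/\kappa\le\eta/C$ for every initial neuron. Hence $\|G_0(u_0)\|=o(\eta)$.

The last expectation in the display has norm at most $1$, by Cauchy–Schwarz. Since $\sigma=o(1)$, (F1) shows that its $\mu_1$-component at $u=u_0$ is
$$\tfrac14\mathbb P\big(\langle u_0,\mu_1+z\rangle>0\big)+o(1)\ge\tfrac1{4e}-o(1).$$
So every positive neuron satisfies (8) with $\nu=-\mu_1$ and $D=\eta\ge1/\bar\kappa$.

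In the proof of Lemma 10, regularity and the implication from (8) to capture used no assumption on the noise except $\eta\le3/C$. Thus every positive neuron captures $-\mu_1$. It satisfies $\|u_T\|\le2T$ and, by Lemma 9, $\langle u_T,\mu_1\rangle\le-T/80$.

A test point from the cluster $\mu_1$ therefore activates some positive neuron with probability at most $2me^{-c/\sigma}=o(1)$. If it activates none, the output is nonpositive. The test error is at least $1/4-o(1)-\eta\ge1/5$. ∎

**Proof of Proposition 4.** Let $k=\lfloor d/2\rfloor$. Draw $\mu_1$ and $\mu_2$ independently and uniformly from $\{\pm k^{-1/2}\}^k$, placed on disjoint blocks of coordinates. We compare the resulting joint law of the $n$ training samples and one test sample with a null law, in which the inputs are i.i.d. $\mathsf N(0,\sigma^2I_d)$ and independent of the uniform labels. Under the null law, every algorithm has error $1/2$.

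Condition on the labels, and let $n_+$ and $n_-$ be the numbers of positive and negative ones. Let $R$ be the mean of $k$ independent random signs. The second moment of the likelihood ratio is
$$\mathbb E\big[\cosh^{n_+}(R/\sigma^2)\big]\,\mathbb E\big[\cosh^{n_-}(R/\sigma^2)\big]\le\Big(\mathbb E\exp\frac{(n+1)R^2}{2\sigma^4}\Big)^2\le\Big(1-\frac{n+1}{\sigma^4k}\Big)^{-1}\le\frac{50}{49}.$$
Here we used $\cosh r\le e^{r^2/2}$ and that $R$ is sub-Gaussian with variance proxy $1/k$. The total variation distance is therefore at most $1/14$. So the error averaged over $(\mu_1,\mu_2)$ is at least $1/2-1/14>0.4$. ∎
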